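# Sharp Eigenvalue Bounds for Random Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-singular $n\times n$ correlation matrix is determined by $\gamma$, the vector of off-diagonal elements of its matrix logarithm. We find the exact range of its smallest eigenvalue for every $n$ and every value of $\gamma_{\max}=\max_k|\gamma_k|$. This proves and strengthens the conjecture of Archakov, Hansen and Luo that $\lambda_{\min}\ge e^{-n\gamma_{\max}}$. We extend the bound to the full spectrum and to heterogeneous ranges for the elements of $\gamma$. We also obtain an asymptotically sharp bound that does not depend on $n$, and the limits of the extreme eigenvalues when $\gamma$ has independent elements.

*Keywords:* Random Correlation Matrix, Matrix Logarithm, Smallest Eigenvalue, Graph Laplacian.

*JEL Classification:* C10; C15; C58

## 1 Introduction

A simulated correlation matrix is often factorized or inverted, and this requires its eigenvalues to stay away from zero. Archakov, Hansen and Luo (2024) generate correlation matrices by drawing an unrestricted vector, $\gamma$, and using it as the off-diagonal part of the matrix logarithm. The outcome is always positive definite, but it can be very close to singular. For instance, with $n=50$ and independent $N(0,4)$ elements, Archakov and Hansen (2026a) report a median condition number of about $10^{23}$. The eigenvalues are hard to predict from $\gamma$, because the diagonal of the logarithm is only defined implicitly. Theorem 2 of Archakov, Hansen and Luo (2024) bounds the smallest eigenvalue from below by $e^{-K\gamma_{\max}}$ for an unspecified constant, and they conjecture that $K=n$.

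In this paper, we prove the conjecture by determining the exact range of the smallest eigenvalue, and we identify all matrices that attain the minimum. The proof rests on a matrix inequality that compares the logarithm of a correlation matrix with a graph Laplacian. The same inequality bounds the full spectrum, with optimal exponents, when each element of $\gamma$ has its own range. We then turn to large matrices. We show that the condition number stays bounded if and only if the off-diagonal part of the logarithm stays bounded in spectral norm, and that the worst-case dependence on this norm is doubly exponential. For independent elements we obtain closed-form limits for the extreme eigenvalues.

Section 2 contains the bounds for a fixed dimension, and Section 3 treats large dimensions. Earlier work is discussed in Section 4, and Section 5 is a summary. The proofs are in Appendix A, and Appendix B collects the auxiliary results that they use.

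## 2 Eigenvalues of $C(\gamma)$: Sharp Bounds

Let $n\ge2$ and $d=n(n-1)/2$. For a non-singular $n\times n$ correlation matrix, $C$, write
$$G=\log C,\qquad \gamma=g(C)=\mathrm{vecl}(G),$$
where vecl stacks the elements below the diagonal. Archakov and Hansen (2021) proved that $g$ is a bijection onto $\mathbb R^d$. Its inverse, $C(\gamma)$, is continuous by invariance of domain. We list the eigenvalues of $C(\gamma)$ in increasing order, $\lambda_{\min}=\lambda_1\le\cdots\le\lambda_n=\lambda_{\max}$.

The result we improve is Theorem 2 of Archakov, Hansen and Luo (2024), which states that
$$e^{-K\gamma_{\max}}\le\lambda_{\min}\le e^{-\gamma_{\max}}\qquad\text{for some }K<\infty.\tag{1}$$

### 2.1 The Exact Range of the Smallest Eigenvalue

**Theorem 1 (Exact range).** *For every $\gamma\in\mathbb R^d$,*
$$\frac{n}{1+(n-1)e^{n\gamma_{\max}}}\ \le\ \lambda_{\min}\ \le\ \frac{2}{1+e^{2\gamma_{\max}}}.\tag{2}$$
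*The lower bound is attained if and only if there are signs $s_1,\ldots,s_n\in\{-1,1\}$ such that $G_{ij}=-s_is_j\gamma_{\max}$ for all $i\ne j$. The upper bound is attained when $\gamma$ has at most one non-zero element. For each value of $\gamma_{\max}$, every number between the two bounds is attained.*

The worst case is therefore an equicorrelation matrix with negative correlations, and it is unique up to sign changes of the variables. The upper bound equals $e^{-\gamma_{\max}}/\cosh\gamma_{\max}$, so it improves the upper bound in (1). The lower bound settles the conjecture.

**Corollary 1.** *The inequality $\lambda_{\min}\ge e^{-K\gamma_{\max}}$ holds for all $\gamma\in\mathbb R^d$ if and only if $K\ge n$.*

Theorem 1 also gives an exact rule for designing simulations. For $\delta\in(0,1)$, every $\gamma\in[-t,t]^d$ produces a matrix with $\lambda_{\min}\ge\delta$ if and only if
$$t\le\frac1n\log\frac{n-\delta}{(n-1)\delta}.\tag{3}$$

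### 2.2 The Largest Eigenvalue

The other end of the spectrum obeys a bound of the same form. It involves only the root mean square, $\bar\gamma=(d^{-1}\sum_k\gamma_k^2)^{1/2}\le\gamma_{\max}$.

**Theorem 2.** *For every $\gamma\in\mathbb R^d$,*
$$\lambda_{\max}\le\frac{n}{1+(n-1)e^{-n\bar\gamma}},$$
*with equality when $\gamma=(t,\ldots,t)'$ for some $t\ge0$.*

Theorems 1 and 2 imply that every eigenvalue satisfies
$$\left|\log\frac{(n-1)\lambda_k}{n-\lambda_k}\right|\le n\gamma_{\max},$$
and the logarithm attains both $-n\gamma_{\max}$ and $n\gamma_{\max}$ at equicorrelation matrices.

### 2.3 Heterogeneous Ranges and the Full Spectrum

When some elements of $\gamma$ are more dispersed than others, a bound based on $\gamma_{\max}$ discards information. Suppose instead that $|\gamma_k|\le w_k$ for a non-negative vector $w\in\mathbb R^d$. Let $W$ be the symmetric matrix with zero diagonal and $\mathrm{vecl}(W)=w$, and let $\iota$ be the vector of ones. The Laplacian of the graph with edge weights $w$ is
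$$L=\mathrm{diag}(W\iota)-W.$$
We denote its eigenvalues by $\ell_1(w)\ge\cdots\ge\ell_n(w)=0$.

**Theorem 3 (Laplacian bound).** *(i) If $|\gamma_j|\le w_j$ for $j=1,\ldots,d$, then*
$$\lambda_1\lambda_2\cdots\lambda_k\ \ge\ \exp\{-\ell_1(w)-\cdots-\ell_k(w)\},\qquad k=1,\ldots,n.$$
*(ii) If $\gamma=w$, then the numbers $\log\lambda_k+\ell_k(w)$, $k=1,\ldots,n$, are non-negative and their sum is at most $n\log n$.*

The error in (ii) does not depend on $w$. Along the ray $\gamma=\tau w$ we therefore have $\tau^{-1}\log\lambda_k\to-\ell_k(w)$ as $\tau\to\infty$. So the exponents in (i) are optimal for every $k$ and every pattern of ranges. This also yields the best constant when $\gamma_{\max}$ is replaced by another norm.

**Corollary 2.** *Let $N$ be a norm on $\mathbb R^d$ that depends only on the absolute values of the elements. The smallest $K$ such that $\lambda_{\min}\ge e^{-KN(\gamma)}$ for all $\gamma$ is $\max\{\ell_1(w):w\ge0,\ N(w)=1\}$. In particular,*
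$$\lambda_{\min}\ge\exp\Big\{-2\max_i\sum_{j\ne i}|G_{ij}|\Big\},$$
*and the constant 2 is optimal.*

Thus, if each row of $G$ has at most $r$ non-zero off-diagonal elements, then (1) holds with $K=2r$ in every dimension.

To illustrate, take the example $\gamma=(0.60,1.50,0.05)'$ from Archakov, Hansen and Luo (2024), for which $\lambda_{\min}\approx0.080$. With $K=n$, the interval in (1) is approximately $[0.011,0.223]$. Theorem 1 narrows it to $[0.017,0.095]$, and Theorem 3 raises the lower end to $0.033$.

For mixed signs, the products in (i) cannot be replaced by individual eigenvalues. Let $n=4$, $G_{12}=G_{23}=G_{34}=-G_{14}=t>0$ and $G_{13}=G_{24}=0$. The off-diagonal part of $G$ has square $2t^2I$, which gives $\lambda_1=\lambda_2=2/(1+e^{2\sqrt2t})$. With $w_k=|\gamma_k|$ we have $\ell_2=2t$, so $\lambda_2<e^{-\ell_2}$ for large $t$.

## 3 Correlation Matrices of Large Dimension

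By (3), a guarantee that covers an entire cube requires elements of order $1/n$. Larger elements are harmless if their signs cancel, and such cancellation is measured by the spectral norm, $\|\cdot\|$. Let $\Gamma$ be the symmetric matrix with zero diagonal and $\mathrm{vecl}(\Gamma)=\gamma$.

### 3.1 A Bound That Does Not Depend on the Dimension

**Theorem 4.** *(i) For every $n$ and $\gamma$, with $a=\|\Gamma\|$, we have $\lambda_{\max}\le e^a\le\lambda_{\max}/\lambda_{\min}$ and*
$$-\log\lambda_{\min}\le\sqrt{ae^{a-1}}+2a.$$
*(ii) Fix $a\ge1$. For $n\ge3$, set $\Gamma_{1j}=\sqrt{a/(n-1)}$ and $\Gamma_{jk}=(a-1)/(n-2)$ for distinct $j,k\ge2$. Then $\|\Gamma\|=a$ and*
$$\liminf_{n\to\infty}\,(-\log\lambda_{\min})\ge\sqrt{ae^{a-1}}-2a.$$

Part (i) characterizes the well-conditioned designs. A family of correlation matrices, of arbitrary dimensions, has bounded condition numbers if and only if $\|\Gamma\|$ is bounded over the family. This can be checked before $C(\gamma)$ is computed.

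The two parts together show that the supremum of $-\log\lambda_{\min}$, over all $n$ and all $\|\Gamma\|\le a$, is asymptotic to $\sqrt{ae^{a-1}}$ as $a\to\infty$. In particular, no bound of the form $\lambda_{\min}\ge e^{-K\|\Gamma\|}$ holds uniformly in $n$.

### 3.2 Independent and Identically Distributed Elements

Let $\xi$ be a symmetric random variable with unit variance that satisfies a Poincaré inequality. This means that $\mathrm{var}f(\xi)\le c\,\mathbb E[f'(\xi)^2]$ for some $c<\infty$ and all smooth $f$. The standardized Gaussian, uniform and logistic distributions are examples. For $\sigma>0$, define
$$m(\sigma)=\sum_{k=0}^\infty\frac{\sigma^{2k}}{k!\,(k+1)!},\qquad 
\theta(\mu)=\begin{cases}2\sigma,&\mu\le\sigma,\\ \mu+\sigma^2/\mu,&\mu>\sigma.\end{cases}$$

**Theorem 5.** *Fix $\mu\in\mathbb R$ and $\sigma>0$, and let $\gamma_k=\mu/n+\sigma\xi_k/\sqrt n$, where $\xi_1,\ldots,\xi_d$ are independent copies of $\xi$. There are constants $m_n\to m(\sigma)$ such that*
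$$\big\|\log C(\gamma)-\Gamma+(\log m_n)I\big\|=O_p\big(n^{-1/2}\log^2n\big).\tag{4}$$
*Moreover, as $n\to\infty$,*
$$\lambda_{\min}\overset{p}{\to}\frac{e^{-\theta(-\mu)}}{m(\sigma)},\qquad\lambda_{\max}\overset{p}{\to}\frac{e^{\theta(\mu)}}{m(\sigma)}.$$

So the scale $1/n$ applies to the common mean, whereas the independent noise can be of order $1/\sqrt n$. For $\gamma\sim N_d(0,n^{-1}I)$, the extreme eigenvalues converge to about $0.085$ and $4.65$. When $|\mu|\le\sigma$, the condition number converges to $e^{4\sigma}$, so a limiting condition number $\kappa$ is obtained with $\sigma=\frac14\log\kappa$.

## 4 Existing Bounds and Related Results

### 4.1 The Contraction Bound

The closest earlier result is (1). Archakov, Hansen and Luo (2024) obtain its lower bound from the fixed-point iteration for the diagonal of $G$. Their $K$ involves the contraction modulus of that iteration, which is not evaluated. They support $K=n$ with simulations for $n=5$ and with the smallest eigenvalue of the negative equicorrelation matrix, which is the left side of (2). We are not aware of an earlier proof of the conjecture. Our proof of the upper bound in (2) uses their two test vectors and adds an application of Jensen's inequality.

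### 4.2 Convex Formulations of the Inverse Mapping

The diagonal of $G$ solves a convex program, see Zwiernik (2025) and Archakov and Hansen (2026a). The latter paper bounds the local convergence factor of the fixed-point iteration by $1-\lambda_{\min}$. Archakov and Hansen (2026b, Theorem 3) bound the condition number of the Jacobian of $g$ by $\lambda_{\max}/\lambda_{\min}$. Both results take the spectrum of $C$ as given, and Theorems 1–4 turn them into explicit bounds in terms of $\gamma$.

The dual of the convex program is an entropy-regularized version of the Max-Cut relaxation of Goemans and Williamson (1995), see Lindsey (2023). For that relaxation it is standard to recover the diagonal multipliers from complementary slackness. Our use of the diagonal of $GC$ in Lemma 1 is an analogue of this step.

### 4.3 Other Parameterizations and Distributions

Hansen and Tong (2026, Proposition 4) prove the dimension-free bound $\lambda_{\min}\ge e^{-2\operatorname{arsinh}\|B\|}$ for their balanced parameterization, $B$, whose inverse has a closed form. Theorem 4 is the counterpart for the matrix logarithm, and it shows that the worst case is much more severe. For the uniform distribution on correlation matrices, Hansen (2026) shows that $\lambda_{\min}$ is $\mathrm{Beta}(1,d)$ distributed, and hence of order $n^{-2}$. The designs in Theorem 5 keep it bounded away from zero in probability.

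## 5 Summary

We have determined the exact range of the smallest eigenvalue of $C(\gamma)$ for a given $\gamma_{\max}$, which confirms that $K=n$ is the best constant in (1). For heterogeneous ranges, the optimal exponents are given by the spectrum of a graph Laplacian. In large dimensions, conditioning is governed by $\|\Gamma\|$, and independent elements of order $1/\sqrt n$ lead to explicit limits for the extreme eigenvalues.

For $n\ge3$ and $\gamma\ne0$, the bounds on $\lambda_{\min}$ from below and on $\lambda_{\max}$ from above are attained by different matrices. We have therefore bounded the largest condition number for a given $\gamma_{\max}$, but have not determined it exactly.

## References

Archakov, I. and Hansen, P. R. (2021), 'A new parametrization of correlation matrices', *Econometrica* 89, 1699–1715.

Archakov, I. and Hansen, P. R. (2026a), 'Fast inversion of the generalized Fisher transformation of correlation matrices', arXiv:2609.19028.

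Archakov, I. and Hansen, P. R. (2026b), 'Box-Cox transformations of correlation matrices', arXiv:2611.09790.

Archakov, I., Hansen, P. R. and Luo, Y. (2024), 'A new method for generating random correlation matrices', *The Econometrics Journal* 27, 188–212. Theorem numbers refer to arXiv:2210.08147.

Bai, Z. and Golub, G. H. (1997), 'Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices', *Annals of Numerical Mathematics* 4, 29–38.

Bai, Z. D. and Yin, Y. Q. (1988), 'Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix', *Annals of Probability* 16, 1729–1741.

Bapat, R. B. and Sunder, V. S. (1985), 'On majorization and Schur products', *Linear Algebra and its Applications* 72, 107–117.

Capitaine, M., Donati-Martin, C. and Féral, D. (2009), 'The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations', *Annals of Probability* 37, 1–47.

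Goemans, M. X. and Williamson, D. P. (1995), 'Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming', *Journal of the ACM* 42, 1115–1145.

Hansen, P. R. (2026), 'Correlation matrices in high dimensions: volume, spectrum, and extremes', arXiv:2608.04162.

Hansen, P. R. and Tong, C. (2026), 'A balanced parametrization of correlation matrices', arXiv:2610.14511.

Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, American Mathematical Society.

Lindsey, M. (2023), 'Fast randomized entropically regularized semidefinite programming', arXiv:2303.12133.

Wolkowicz, H. and Styan, G. P. H. (1980), 'Bounds for eigenvalues using traces', *Linear Algebra and its Applications* 29, 471–506.

Zwiernik, P. (2025), 'Entropic covariance models', *Annals of Statistics* 53.

## A Appendix of Proofs

We write $e_i$ for the unit vectors, $\circ$ for the elementwise product, and $X\succeq Z$ when $X-Z$ is positive semidefinite. Let $C=Q\Lambda Q'$, where $Q=(q_{ik})$ is orthonormal and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$. For each $i$, the weights $q_{ik}^2$ sum to one and $\sum_kq_{ik}^2\lambda_k=C_{ii}=1$. Jensen's inequality therefore gives
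$$y_i:=-G_{ii}=-\sum_kq_{ik}^2\log\lambda_k\ge0,\qquad h_i:=[GC]_{ii}=\sum_kq_{ik}^2\lambda_k\log\lambda_k\ge0.\tag{A.1}$$
Set $Y=\mathrm{diag}(y_1,\ldots,y_n)$ and $H=\mathrm{diag}(h_1,\ldots,h_n)$, so that $G=\Gamma-Y$. Expanding $[GC]_{ii}$ gives
$$h_i=G_{ii}+\sum_{j\ne i}G_{ij}C_{ij}.\tag{A.2}$$

**Lemma 1.** *If $|\gamma_k|\le w_k$ for all $k$, then $G+L\circ C\succeq H\succeq0$.*

**Proof.** We claim that
$$G+L\circ C-H=\frac12\sum_{i<j}\Big[(W_{ij}+G_{ij})(1-C_{ij})(e_i+e_j)(e_i+e_j)'+(W_{ij}-G_{ij})(1+C_{ij})(e_i-e_j)(e_i-e_j)'\Big].$$
For $i\ne j$, the $(i,j)$ element of each side is $G_{ij}-W_{ij}C_{ij}$. The $i$-th diagonal element of the right side is $\sum_{j\ne i}(W_{ij}-G_{ij}C_{ij})$. That of the left side is $G_{ii}+\sum_{j\ne i}W_{ij}-h_i$, which is the same by (A.2). This proves the identity. All its coefficients are non-negative, because $|G_{ij}|\le W_{ij}$ and $|C_{ij}|\le1$. Finally, $H\succeq0$ by (A.1). $\square$

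**Proof of Theorem 1.** Write $t=\gamma_{\max}$ and $\lambda=\lambda_{\min}$. If $t=0$, then $C=I$ and the claims are immediate. Assume $t>0$. Then $C\ne I$, and $\mathrm{tr}\,C=n$ implies $\lambda<1$.

*Lower bound.* Take $w=(t,\ldots,t)'$, so that $L=t(nI-\iota\iota')$ and $L\circ C=t(nI-C)$. Let $v$ be the first column of $Q$ and set $p_i=v_i^2$. Evaluating the inequality of Lemma 1 at $v$ gives
$$\log\lambda+t(n-\lambda)\ge\sum_ip_ih_i.\tag{A.3}$$
We have $p_i<1$, since $p_i=1$ would give $C_{ii}=\lambda$. For $p\in[0,1)$, define
$$\beta(p)=\frac{1-\lambda p}{1-p},\qquad\phi(p)=p\lambda\log\lambda+(1-\lambda p)\log\beta(p).$$
Under the weights $q_{ik}^2/(1-p_i)$, $k\ge2$, the eigenvalues $\lambda_2,\ldots,\lambda_n$ have mean $\beta(p_i)$. Jensen's inequality for $x\log x$ and (A.1) thus give $h_i\ge\phi(p_i)$.

Since $\beta\ge1>\lambda$ and $\beta'(p)=(1-\lambda)/(1-p)^2>0$, we find
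$$\phi'=\lambda\Big(\frac\beta\lambda-1-\log\frac\beta\lambda\Big)>0,\qquad\phi''=\Big(1-\frac\lambda\beta\Big)\beta'>0.$$
So $\phi$ is convex and strictly increasing. Using $\sum_ip_i=1$ and $\sum_ip_i^2\ge1/n$, we obtain
$$\sum_ip_ih_i\ge\sum_ip_i\phi(p_i)\ge\phi\Big(\sum_ip_i^2\Big)\ge\phi\Big(\frac1n\Big)=\frac\lambda n\log\lambda+\frac{n-\lambda}n\log\frac{n-\lambda}{n-1}.\tag{A.4}$$
Combine (A.3) and (A.4), subtract $\log\lambda$, and divide by $(n-\lambda)/n$. The result is
$$nt\ge\log\frac{n-\lambda}{(n-1)\lambda},\tag{A.5}$$
which is equivalent to the lower bound in (2).

*Equality.* Let $b=\beta(1/n)=(n-\lambda)/(n-1)$. Equality in (A.5) forces equality throughout (A.4). The last inequality in (A.4) then gives $p_i=1/n$ for all $i$, so $v=s/\sqrt n$ for a vector of signs, $s$. The first gives $h_i=\phi(1/n)$ for all $i$. By strict convexity of $x\log x$, it follows that $\lambda_k=b$ whenever $k\ge2$ and $q_{ik}\ne0$. Every column of $Q$ has a non-zero element, so $\lambda_2=\cdots=\lambda_n=b$. Since $\log(b/\lambda)=nt$, we conclude that $G=(\log b)I-tss'$.

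Conversely, let $\lambda$ equal the lower bound, let $b=(n-\lambda)/(n-1)$, and let $s$ be any vector of signs. The matrix $bI-(b-\lambda)ss'/n$ has unit diagonal, smallest eigenvalue $\lambda$, and logarithm $(\log b)I-tss'$. Because $g$ is injective, it is the correlation matrix with $G_{ij}=-ts_is_j$.

*Upper bound.* Choose $i\ne j$ with $|G_{ij}|=t$, and set $x_\pm=(e_i\pm\mathrm{sign}(G_{ij})e_j)/\sqrt2$. Then
$$x_+'Gx_+-x_-'Gx_-=2t,\qquad x_+'Cx_++x_-'Cx_-=2.$$
By Jensen's inequality, $x_+'Gx_+\le\log(x_+'Cx_+)\le\log(2-\lambda)$. Also $x_-'Gx_-\ge\log\lambda$. Hence $e^{2t}\le(2-\lambda)/\lambda$, which is the upper bound. If $\gamma$ has one non-zero element, then $C$ is, up to a permutation, the direct sum of an identity matrix and a $2\times2$ matrix with correlation $\pm\tanh t$. Its smallest eigenvalue is $1-\tanh t=2/(1+e^{2t})$.

*Intermediate values.* For $n=2$ the two bounds coincide. For $n\ge3$ the set $\{\gamma:\gamma_{\max}=t\}$ is connected, and $\lambda_{\min}$ is continuous on it. $\square$

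**Proof of Corollary 1.** Since $1+(n-1)e^{nt}\le ne^{nt}$, the lower bound in (2) is at least $e^{-nt}$, where $t=\gamma_{\max}$. That bound is attained for every $t$, and its logarithm divided by $t$ tends to $-n$ as $t\to\infty$. This rules out $K<n$. $\square$

**Proof of Theorem 2.** We may assume $\gamma\ne0$. Let $\rho=(d^{-1}\sum_{i<j}C_{ij}^2)^{1/2}\in(0,1)$, and set $\alpha=1+(n-1)\rho$ and $\beta=1-\rho$. We have
$$\sum_k(\lambda_k-1)=0,\qquad\sum_k(\lambda_k-1)^2=n(n-1)\rho^2,\tag{A.6}$$
and the $n$ numbers $\alpha,\beta,\ldots,\beta$ satisfy the same two equations. With $z=\lambda_{\max}-1$, the Cauchy–Schwarz inequality gives $z^2\le(n-1)\{n(n-1)\rho^2-z^2\}$. Hence $\lambda_{\max}\le\alpha$, which is the bound of Wolkowicz and Styan (1980).

We bound $\alpha$ by a Gauss–Radau argument, as used for other trace functions by Bai and Golub (1997). Let $f(x)=(x-1)\log x$, so that $f'''(x)=-x^{-2}-2x^{-3}<0$. Let $p$ be the quadratic polynomial with $p(\beta)=f(\beta)$, $p'(\beta)=f'(\beta)$ and $p(\alpha)=f(\alpha)$. For each $x\in(0,\alpha]$, the Hermite remainder formula gives a $\zeta>0$ such that
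$$f(x)-p(x)=\tfrac16f'''(\zeta)(x-\beta)^2(x-\alpha)\ge0.$$
By (A.6), it follows that
$$\sum_kf(\lambda_k)\ge\sum_kp(\lambda_k)=p(\alpha)+(n-1)p(\beta)=(n-1)\rho\log(\alpha/\beta).$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\sum_kf(\lambda_k)=\mathrm{tr}\{(C-I)G\}=\sum_{i\ne j}C_{ij}G_{ij}\le n(n-1)\rho\bar\gamma.$$
Thus $\alpha/\beta\le e^{n\bar\gamma}$. Since $\alpha+(n-1)\beta=n$, this means $\alpha\le n/\{1+(n-1)e^{-n\bar\gamma}\}$.

For $\gamma=(t,\ldots,t)'$ with $t\ge0$, the matrix $C$ is proportional to $\exp(t\iota\iota')$ and has trace $n$. Its largest eigenvalue is $ne^{nt}/(e^{nt}+n-1)$, which equals the bound. $\square$

**Proof of Theorem 3.** (i) Let $P$ be the orthogonal projection onto the span of the first $k$ columns of $Q$. By Lemma 1,
$$-\sum_{j\le k}\log\lambda_j=-\mathrm{tr}(PG)\le\mathrm{tr}\{P(L\circ C)\}=\mathrm{tr}\{L(P\circ C)\}.$$
The remaining step is the majorization for elementwise products in Bapat and Sunder (1985), and we include the argument. By the Schur product theorem, $P\circ C\succeq0$ and $I-P\circ C=(I-P)\circ C\succeq0$. Also $\mathrm{tr}(P\circ C)=k$. In an orthonormal eigenbasis of $L$, the diagonal elements of $P\circ C$ therefore lie in $[0,1]$ and sum to $k$. Hence $\mathrm{tr}\{L(P\circ C)\}\le\ell_1+\cdots+\ell_k$.

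(ii) If $\gamma=w$, then $D=G+L$ is diagonal. By (A.1) and (A.2),
$$D_{ii}=G_{ii}+\sum_{j\ne i}W_{ij}=h_i+\sum_{j\ne i}W_{ij}(1-C_{ij})\ge0.$$
Thus $G\succeq-L$, which implies $\log\lambda_k\ge-\ell_k$ for every $k$. Since $L\iota=0$,
$$\sum_k(\log\lambda_k+\ell_k)=\mathrm{tr}\,D=\iota'D\iota=\iota'G\iota\le n\log\lambda_{\max}\le n\log n.\qquad\square$$

**Proof of Corollary 2.** The function $\ell_1(w)$ is continuous and positively homogeneous. Theorem 3(i), with $k=1$ and $w_j=|\gamma_j|$, shows that the stated constant is valid. Theorem 3(ii), applied to $\tau w$ with $\tau\to\infty$, shows that any valid $K$ satisfies $KN(w)\ge\ell_1(w)$ for all $w\ge0$. For the row-sum norm, Gershgorin's theorem gives $\ell_1(w)\le2\max_i\sum_jW_{ij}$, and equality holds when $w$ has a single non-zero element. $\square$

**Proof of Theorem 4.** (i) From $G=\Gamma-Y\preceq aI$ we get $\lambda_{\max}\le e^a$. Since $0\le y_i\le-\log\lambda_{\min}$,
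$$(\log\lambda_{\min})I\preceq G+Y=\Gamma\preceq(\log\lambda_{\max}-\log\lambda_{\min})I.$$
Together with $\lambda_{\max}\ge1$, this gives $a\le\log(\lambda_{\max}/\lambda_{\min})$.

Next, let $S=aI-\Gamma=aI-G-Y$. This matrix is positive semidefinite, so the Cauchy–Schwarz inequality for the vectors $e_i$ and $Ce_i$ gives
$$[SC]_{ii}^2\le S_{ii}\,[CSC]_{ii}.$$
Here $S_{ii}=a$ and $[SC]_{ii}=a-h_i-y_i$. Because $e^x(a-x)\le e^{a-1}$ for all real $x$,
$$CSC\preceq C(aI-G)C=e^{2G}(aI-G)\preceq e^{a-1}C,$$
so $[CSC]_{ii}\le e^{a-1}$. It follows that $y_i\le y_i+h_i\le a+\sqrt{ae^{a-1}}$ for every $i$. Therefore $G=\Gamma-Y\succeq-(2a+\sqrt{ae^{a-1}})I$.

(ii) Let $u=(0,1,\ldots,1)'/\sqrt{n-1}$. Then $\Gamma e_1=\sqrt a\,u$ and $\Gamma u=\sqrt a\,e_1+(a-1)u$. On the plane spanned by $e_1$ and $u$, the eigenvalues of $\Gamma$ are $a$ and $-1$. On the orthogonal complement, $\Gamma$ acts as the scalar $-(a-1)/(n-2)$. Hence $\|\Gamma\|=a$.

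Permuting the indices $2,\ldots,n$ leaves $\Gamma$ unchanged. Since $g$ is injective, it also leaves $C$ unchanged. So $Y=\mathrm{diag}(y,\varepsilon,\ldots,\varepsilon)$ for some $y,\varepsilon\ge0$. In the basis $(e_1,u)$, the matrix $G$ acts on the plane as
$$M=\begin{bmatrix}-y&\sqrt a\\ \sqrt a&a-1-\varepsilon\end{bmatrix},$$
and on the complement it acts as a scalar that is at most $-\varepsilon$. The projection of $e_2$ on the plane is $u/\sqrt{n-1}$, and $\lambda_{\max}\le e^a$. Therefore
$$1=C_{22}\le\frac{e^a}{n-1}+e^{-\varepsilon},$$
which shows that $\varepsilon\to0$ as $n\to\infty$.

Let $\nu$ be the larger eigenvalue of $M$. Then $a-1-\varepsilon\le\nu\le a$ and $\nu+y\ge0$, and a corresponding eigenvector is $(\sqrt a,\nu+y)'$. Consequently,
$$1=C_{11}=[e^M]_{11}\ge\frac{ae^\nu}{a+(\nu+y)^2}.$$
This gives $\sqrt{ae^\nu}\le\sqrt a+\nu+y\le2a+y$. Hence $-\log\lambda_{\min}\ge y\ge\sqrt{ae^{a-1-\varepsilon}}-2a$, and the claim follows. $\square$

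**Proof of Theorem 5.** Let $b=2\sigma+|\mu|+1$. By Fact 1 in Appendix B, the event $E_n=\{\|\Gamma\|\le b\}$ has probability tending to one. For $s\in[0,1]$, define
$$f_s(x)=\exp\{s\max(-b,\min(x,b))\},\qquad F(s)=f_s(\Gamma).$$
Then $\|F(s)\|\le e^b$ always, and $F(s)=e^{s\Gamma}$ on $E_n$.

*Means.* The distribution of $\Gamma$ is invariant under simultaneous permutations of rows and columns. So the diagonal elements of $F(1)$ have the common mean
$$m_n=n^{-1}\mathbb E\,\mathrm{tr}F(1)\in[e^{-b},e^b].$$
Since $f_1$ is bounded and continuous, Fact 1 shows that $m_n$ converges to the integral of $e^x$ under the semicircle law. That law has even moments $\sigma^{2k}(2k)!/\{k!(k+1)!\}$ and zero odd moments, so the limit is $m(\sigma)$.

The off-diagonal elements of $F(s)$ also have a common mean. Their sum is $\iota'F(s)\iota-\mathrm{tr}F(s)$, a difference of two numbers in $[0,ne^b]$. Hence $|\mathbb EF_{ij}(s)|\le e^b/(n-1)$ for $i\ne j$.

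*Fluctuations.* The function $f_s$ has Lipschitz constant at most $e^b$. By (B.2), $F_{ij}(s)$ is a Lipschitz function of $(\xi_1,\ldots,\xi_d)$ with constant at most $\sigma e^b\sqrt{2/n}$. Apply Fact 2 with $x$ equal to a sufficiently large multiple of $\log n$, and take a union bound over $i$, $j$ and $s\in\{0,1/n,\ldots,1\}$. Since $|F_{ij}(s)-F_{ij}(\tilde s)|\le be^b|s-\tilde s|$, we obtain
$$\max_{i,j}\sup_{s\in[0,1]}|F_{ij}(s)-\mathbb EF_{ij}(s)|=O_p(n^{-1/2}\log n).\tag{A.7}$$

*The diagonal of $G$.* Let $B=\Gamma-(\log m_n)I$, so that $G-B$ is diagonal. On $E_n$ we have $\|B\|\le2b$, and Theorem 4(i) gives $\|G\|\le R:=2b+\sqrt{be^{b-1}}$. On the same event $e^{sB}=m_n^{-s}F(s)$, while $e^G$ has unit diagonal. By (A.7) and the bounds on the means, the quantities $\epsilon$ and $\eta$ in Lemma 2 are both $O_p(n^{-1/2}\log n)$. That lemma now gives (4).

By Weyl's inequality, the ordered eigenvalues of $G$ differ from those of $\Gamma-(\log m_n)I$ by at most the norm in (4). The limits of $\lambda_{\min}$ and $\lambda_{\max}$ follow from Fact 1. $\square$

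## B Auxiliary Results

The proof of Theorem 5 uses two published results. In both, $\xi$ satisfies the assumptions of Section 3.2.

**Fact 1.** *Let $X_n$ be symmetric, with $[X_n]_{ij}$, $i<j$, and $[X_n]_{ii}/\sqrt2$ independent copies of $\xi$. The largest and smallest eigenvalues of $\sigma X_n/\sqrt n+\mu\iota\iota'/n$ converge in probability to $\theta(\mu)$ and $-\theta(-\mu)$. The empirical eigenvalue distribution converges weakly, in probability, to the semicircle law on $[-2\sigma,2\sigma]$.*

The first statement is the real rank-one case of Capitaine, Donati-Martin and Féral (2009, Theorem 2.1); for $\mu=0$ see Bai and Yin (1988). The second is Wigner's theorem, which is unaffected by a rank-one perturbation. Since $\xi$ has finite variance, the largest diagonal element of this matrix in absolute value is $o_p(1)$. Removing the diagonal therefore changes none of the limits, so Fact 1 also holds for $\Gamma$.

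**Fact 2** (Ledoux, 2001, Chapters 3 and 5)**.** *There are constants $c_1,c_2>0$, depending only on the distribution of $\xi$, with the following property. If $Z$ is a function of independent copies $\xi_1,\ldots,\xi_d$ with Euclidean Lipschitz constant at most $\tau$, then $\Pr(|Z-\mathbb EZ|>\tau x)\le c_1e^{-c_2x}$ for all $x>0$.*

We also need a standard identity. Let $X$ and $Z$ be symmetric, with orthonormal eigenpairs $(x_k,u_k)$ and $(z_l,v_l)$. For any real function $f$,
$$u_k'\{f(X)-f(Z)\}v_l=\{f(x_k)-f(z_l)\}\,u_k'v_l.\tag{B.1}$$
If $f$ has Lipschitz constant $\tau$, then squaring and summing over $k$ and $l$ gives a bound in the Frobenius norm,
$$\|f(X)-f(Z)\|_F\le\tau\|X-Z\|_F.\tag{B.2}$$

**Lemma 2.** *Let $G$ and $B$ be symmetric $n\times n$ matrices with $\|G\|,\|B\|\le R$, such that $\Delta=G-B$ is diagonal. Define*
$$\epsilon=\max_i\big|[e^G-e^B]_{ii}\big|,\qquad\eta=\max_{i\ne j}\sup_{s\in[0,1]}\big|[e^{sB}]_{ij}\big|.$$
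*Then $\|\Delta\|\le e^R\epsilon\,(1+e^{2R}\sqrt n\,\eta)$.*

**Proof.** For $x,z\ge-R$ we have $(x-z)(e^x-e^z)\ge e^{-R}(x-z)^2$. Applying (B.1) to the identity function and to the exponential gives
$$e^{-R}\|\Delta\|_F^2\le\mathrm{tr}\{\Delta(e^G-e^B)\}\le\sqrt n\,\epsilon\,\|\Delta\|_F,$$
where the second step uses that $\Delta$ is diagonal. So $\|\Delta\|_F\le e^R\sqrt n\,\epsilon$.

Next, Duhamel's formula, $e^G-e^B=\int_0^1e^{(1-s)G}\Delta e^{sB}\,\mathrm ds$, gives
$$[e^G-e^B]_{ii}=\sum_j\Delta_{jj}\int_0^1[e^{(1-s)G}]_{ij}\,[e^{sB}]_{ji}\,\mathrm ds.$$
The integral for $j=i$ is at least $e^{-R}$. Each row of $e^{(1-s)G}$ has Euclidean norm at most $e^R$, so by the Cauchy–Schwarz inequality the terms with $j\ne i$ have a sum of absolute value at most $\eta e^R\|\Delta\|_F$. Hence $e^{-R}|\Delta_{ii}|\le\epsilon+e^{2R}\sqrt n\,\epsilon\eta$ for every $i$. $\square$
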